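# Least-change eigenvalue embedding with no spillover for Hermitian quadratic matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganai and Adhikari gave a family of structure-preserving no spillover updates of a quadratic matrix polynomial, indexed by a free matrix $P$. We ask how small the relative change of the mass matrix can be made by the choice of $P$. We treat real symmetric and Hermitian polynomials with positive definite mass matrix, when $p$ real eigenvalues of the same definite type are moved to real targets. Let $\kappa$ be the condition number of the normalized modal mass matrix. The closed-form choice $P=I$ can miss the optimum by a factor $(\kappa+1)/2$. First, we prove a quantitative converse of Weyl's monotonicity theorem. It shows that an explicit number, computable in polynomial time, estimates the optimum over the family within a factor $O(p^4\sqrt\kappa\,\log^2 2\kappa)$. Then we prove that estimating the optimum within $\sqrt\kappa/2000$ is NP-hard, even for overdamped systems, and also when all no spillover updates are allowed. Thus, up to factors polynomial in $p$ and $\log\kappa$, the exponent $1/2$ is optimal unless $\mathsf P=\mathsf{NP}$. Finally, we prove hardness results for semidefinite increments and for real gyroscopic systems.

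**Keywords.** Eigenvalue embedding, model updating, no spillover, Weyl's inequalities, hardness of approximation

**AMS subject classifications.** 15A22, 15A42, 65F18, 68Q17

## 1 Introduction

In this paper, we study how much can be gained from the free parameter in the solution of the structure-preserving eigenvalue embedding problem (SEEP) due to Ganai and Adhikari [8].

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. When $\mathbb K=\mathbb R$, Hermitian means real symmetric. Let $Q(\lambda)=\lambda^2M+\lambda D+K\in\mathbb K^{n\times n}[\lambda]$ have Hermitian coefficients, with $M>0$. A pair $(X,\Lambda)$ is *invariant* if $MX\Lambda^2+DX\Lambda+KX=0$.

Let $(X_c,\Lambda_c)$ be an invariant pair carrying the $p$ eigenvalues to be changed. Let $(X_f,\Lambda_f)$ carry the other $2n-p$ eigenvalues, with $\sigma(\Lambda_c)\cap\sigma(\Lambda_f)=\emptyset$. Put
$$W=X_c^*MX_c,\qquad S=W\Lambda_c+\Lambda_c^*W+X_c^*DX_c .$$
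We assume that $S>0$, that is, the eigenvalues to be changed are real and of positive type. This forces $\operatorname{rank}X_c=p$. The case $S<0$ follows on passing to $Q(-\lambda)$.

Let $\Lambda_a=\operatorname{diag}(\mu_1,\dots,\mu_p)$ contain the real targets $\mu_1\le\dots\le\mu_p$. Call a nonsingular $P$ *admissible* if, for $B=P\Lambda_aP^{-1}$, the matrix $SB$ is Hermitian and $R=S+W(B-\Lambda_c)$ is nonsingular. Set
$$\triangle Q(\lambda)=\lambda^2\triangle M+\lambda\triangle D+\triangle K=(\lambda F_1+F_0)\,Z\,(\lambda F_1^*+F_0^*),\tag{1}$$
where
$$F_1=MX_c,\qquad F_0=MX_c\Lambda_c+DX_c,\qquad Z=(\Lambda_c-B)R^{-1}.$$
By [8, Theorem 3.8], $Q+\triangle Q$ is Hermitian and has the invariant pairs $(X_cP,\Lambda_a)$ and $(X_f,\Lambda_f)$. We call it a *modal update*.

In (1), $\triangle M$ determines $Z$ and hence the whole update. We therefore measure an update by its relative change of mass,
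$$\operatorname{cost}=\rho\big((M+\triangle M)^{-1}\triangle M\big),$$
where $\rho$ is the spectral radius. This does not depend on the choice of coordinates. Our problem is the following.

**(P) (Least-change embedding)** Assuming that an admissible $P$ exists, determine the infimum $c_*$ of the cost over all modal updates.

An algorithm *estimates $c_*$ within a factor $\alpha$* if it returns $\hat c$ with $\hat c\le c_*\le\alpha\hat c$. The relevant parameter is the ratio $\kappa$ of the largest to the smallest eigenvalue of $S^{-1}W$.

Updates of the form (1) appear for particular structures in [2, 10, 12], and spectral decompositions underlying them are given in [5, 17]. The form of general no spillover updates is studied in [4]. Cai and Xu [1] optimize the free parameters numerically. We know of no earlier global guarantee or complexity lower bound for (P).

Problem (P) turns out to be a weighted nearness problem with prescribed spectrum. The unweighted problem is solved by Weyl's inequalities, see [14], and matrix flows for problems of this kind go back to [3]. The converse theorems of Fan and Pall [6] and of Wang and Zheng [16] prescribe a submatrix or bound the inertia of the perturbation, whereas we must bound its size. Related NP-hard problems include output feedback pole placement [7] and the unbalanced Procrustes problem [15].

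Under the assumptions above, our contributions are as follows.

- For real eigenvalues, [8, Corollary 4.1] takes $P=I$. When admissible, this choice is within a factor $\kappa$ of $c_*$ if eigenvalues and targets are matched in increasing order. It can lose a factor $(\kappa+1)/2$ (Proposition 2.2 and Example 5.1).
- An explicit number $\omega$, computable in polynomial time, satisfies
$$\omega\le c_*\le325\,p^4\log_2^2(2\kappa)\,\sqrt\kappa\;\omega$$
(Theorem 3.6). The power of $\kappa$ cannot be lowered (Example 5.2).
- Estimating $c_*$ within $\sqrt\kappa/2000$ is NP-hard. The same holds for the least cost over all no spillover updates (Theorem 4.2 and Corollary 4.3).

The polynomial-time statement concerns the optimal value. The matrix that proves the upper bound is built from algebraic steps and a differential equation, and we do not analyze the complexity of computing it.

The rest of the paper has four sections. Section 2 reduces (P) to a matrix problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 gives two exact examples.

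**Notation.** The eigenvalues of a Hermitian matrix of order $p$ are $\lambda_1\le\dots\le\lambda_p$, with $\lambda_0=-\infty$ and $\lambda_{p+1}=+\infty$. A scalar $x$ in a matrix formula stands for $xI$, and $\|\cdot\|$ is the spectral norm. For $V>0$ and Hermitian $E$, we write $\|E\|_V=\|V^{-1/2}EV^{-1/2}\|$. This is the least $t$ with $-tV\le E\le tV$.

## 2 Modal updates and a weighted nearness problem

For Hermitian $A$ and $V>0$ of order $p$, define
$$d(A,V,\mu)=\min\{\|B-A\|_V:\ B=B^*\in\mathbb K^{p\times p},\ \lambda_j(B)=\mu_j\text{ for all }j\}.$$
Replacing $(X_c,\Lambda_c)$ by $(X_cS^{-1/2},S^{1/2}\Lambda_cS^{-1/2})$ changes neither $\kappa$ nor the family (1). So we may assume $S=I$.

**Proposition 2.1.** *Let $S=I$, $A=\Lambda_c$ and $V=W^{-1}$. Then $A$ is Hermitian, $V$ has condition number $\kappa$, and the update (1) costs $\|B-A\|_V$. If an admissible $P$ exists, then $c_*=d(A,V,\mu)$.*

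**Proof:** The matrix $S\Lambda_c$ is Hermitian by [8, Corollary 2.3]. For any nonsingular $S$, put $E=(B-\Lambda_c)S^{-1}$. Then $R=(I+WE)S$ and $Z=-E(I+WE)^{-1}$. Multiplying out gives
$$(M+\triangle M)^{-1}=M^{-1}+X_cEX_c^*.\tag{2}$$
Hence the cost is $\rho(X_cEX_c^*M)=\rho(EW)$, which equals $\|B-A\|_V$ when $S=I$.

The matrices $B$ that occur are the Hermitian matrices with spectrum $\mu$ and $\det(V+B-A)\ne0$. This determinant is real-analytic on the connected manifold of Hermitian matrices with spectrum $\mu$. If it is nonzero somewhere, it is nonzero on a dense set. $\square$

Next we introduce the estimate
$$\omega=\max_{1\le j\le p}\big|\lambda_j\big(V^{-1/2}(A-\mu_j)V^{-1/2}\big)\big|.\tag{3}$$
In the original basis, the $j$th term is the modulus of the $j$th smallest eigenvalue of $(\Lambda_c-\mu_j)S^{-1}W$. For rational data, $\omega$ can therefore be computed to any fixed relative accuracy in polynomial time.

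**Proposition 2.2.** *The number $\omega$ is the least $t\ge0$ such that*
$$\lambda_j(A-tV)\le\mu_j\le\lambda_j(A+tV),\qquad j=1,\dots,p.\tag{4}$$
*Moreover $\omega\le d(A,V,\mu)$. If $A$ is diagonal with increasing entries, then $\|\Lambda_a-A\|_V\le\kappa\omega$.*

**Proof:** The first claim follows from Sylvester's law of inertia. If $A-tV\le B\le A+tV$ and $B$ has spectrum $\mu$, then (4) holds by Weyl's monotonicity theorem. Finally, (4) gives $|\mu_j-\lambda_j(A)|\le\omega\|V\|$, and $\|E\|_V\le\|V^{-1}\|\,\|E\|$. $\square$

We construct polynomials by the following standard factorization. We call $Q$ *overdamped* if $M,D,K>0$ and $Q(\sigma)<0$ for some real $\sigma$.

**Lemma 2.3.** *Let $\Omega<\Lambda$ be Hermitian, $M=(\Lambda-\Omega)^{-1}$ and $Q(\lambda)=(\lambda-\Omega)M(\lambda-\Lambda)$. Then $Q$ is Hermitian, $(I,\Lambda)$ and $(I,\Omega)$ are invariant pairs, and*
$$M\Lambda+D=-\Omega M,\qquad M\Lambda+\Lambda M+D=I.$$
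*If $\Lambda<0$, then $K>0$. If $\Omega<\sigma<\Lambda<0$ for a scalar $\sigma$, then $Q$ is overdamped.*

**Proof:** We have $Q(\lambda)^{-1}=(\lambda-\Lambda)^{-1}-(\lambda-\Omega)^{-1}$. So $Q$ is Hermitian and also equals $(\lambda-\Lambda)M(\lambda-\Omega)$. This gives both invariant pairs. The two identities follow from $D=-\Omega M-M\Lambda$.

If $\Lambda<0$, then $K^{-1}=\Omega^{-1}-\Lambda^{-1}>0$. In the last case $Q(\sigma)^{-1}<0$, and then $\sigma D<-\sigma^2M-K$ gives $D>0$. $\square$

## 3 A converse of Weyl's monotonicity theorem

In this section we show that (4) is sufficient up to a factor of about $\sqrt\kappa$. We use perturbations of the form
$$\mathcal E(L)=V^{1/2}L+L^*V^{1/2},\qquad L\in\mathbb K^{p\times p}.$$
For every $s>0$ they satisfy
$$\|\mathcal E(L)\|_V\le2\|L\|\,\|V^{-1}\|^{1/2},\qquad\pm\mathcal E(L)\le sV+\|L\|^2/s.\tag{5}$$

We will move the eigenvalues upward, starting with the lowest. The difficulty is to keep the later targets within reach. Call a Hermitian matrix $B$ *$(i,e)$-feasible* if
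$$\lambda_j(B+tV)\ge\mu_j-e^2/t\qquad\text{for all }j\ge i\text{ and all }t>0.$$

**Lemma 3.1.** *Let $e,\ell>0$. If $B$ is $(i,e)$-feasible and $\|L\|\le\ell$, then $B+\mathcal E(L)$ is $(i,e+\ell)$-feasible.*

**Proof:** Put $t_1=te/(e+\ell)$ and $t_2=t\ell/(e+\ell)$. By (5),
$$B+\mathcal E(L)+tV\ge B+t_1V-\ell^2/t_2.$$
The claim follows since $e^2/t_1+\ell^2/t_2=(e+\ell)^2/t$. $\square$

### 3.1 Two ways of raising a multiple eigenvalue

Fix $i\le k$ and put $m=k-i+1$. We say that $B$ is *at level $x$* if $\lambda_i(B)=\dots=\lambda_k(B)=x$. A perturbation *raises $B$ to level $x'$* if it replaces these $m$ eigenvalues by $x'$ and leaves the others unchanged.

The first method is a jump. It is short, but it may weaken feasibility. For $m=1$, the formula below is Ivory's affine map between confocal quadrics, written for bordered matrices as in [6].

**Lemma 3.2.** *Let $B$ be at level $x$, and let $h,t>0$ and $x'=x+h$. Suppose that $x'<\lambda_{k+1}(B)$ and $x'\le\lambda_i(B+tV)$. Then some $\mathcal E(L)$ with $\|L\|\le\sqrt{ht}$ raises $B$ to level $x'$.*

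**Proof:** The matrix $N=V^{-1/2}(x'-B)V^{-1/2}$ is nonsingular with exactly $k$ positive eigenvalues, while $N-t$ has at most $i-1$. So $N$ has $m$ orthonormal eigenvectors with eigenvalues in $(0,t]$. Collect them in $\Gamma$ and put $C=V^{1/2}\Gamma$. Then
$$\Gamma^*\Gamma=I,\qquad C^*(x'-B)^{-1}C\ge1/t.\tag{6}$$
These are the only properties of $\Gamma$ used below.

Let $U$ consist of $m$ orthonormal eigenvectors of $B$ for $x$. We may assume that $x$ has multiplicity exactly $m$ and that $U^*C$ is nonsingular. Indeed, replace $B$ by $B+\eta UU^*$ with small $\eta>0$, keeping $x'$ fixed. Replace $\Gamma$ by a nearby isometry with $U^*V^{1/2}\Gamma$ nonsingular, and increase $t$ slightly to retain (6). As these changes tend to zero, any limit point of the resulting matrices $L$ proves the lemma.

In an orthonormal basis whose first $m$ vectors span the range of $C$, write
$$B=\begin{bmatrix}a&b^*\\ b&T\end{bmatrix},\qquad C=\begin{bmatrix}C_1\\0\end{bmatrix},\qquad H(z)=z-a-b^*(z-T)^{-1}b.$$
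By (6), the leading block of $(x'-B)^{-1}$ is positive definite. Hence $x'-T$ is nonsingular, that block equals $H(x')^{-1}$, and
$$0<H(x')\le tC_1C_1^*.\tag{7}$$

By additivity of inertia, $T$ has exactly $k-m=i-1$ eigenvalues below $x'$. Cauchy interlacing gives $\lambda_{i-1}(T)\le\lambda_k(B)=x$. So $T$ has no eigenvalue in $(x,x']$.

Nor is $x$ an eigenvalue of $T$. To see this, suppose $C^*y=0$ and $(B-x)y=C\gamma$. Then $U^*C\gamma=0$, so $\gamma=0$ and $y$ lies in the range of $U$. Now $C^*y=0$ forces $y=0$.

Since $x-B$ has nullity $m$, we get $H(x)=0$. Therefore
$$H(z)=(z-x)G(z),\qquad G(z)=I+b^*(z-T)^{-1}(x-T)^{-1}b.$$
As $T$ has no eigenvalue in $[x,x']$, we can define
$$\Phi=\big((x'-T)(x-T)^{-1}\big)^{1/2}>0,\qquad\widetilde B=\begin{bmatrix}a+h&b^*\Phi\\ \Phi b&T\end{bmatrix}.$$
The corresponding Schur complement $\widetilde H$ satisfies $\widetilde H(x')=H(x)=0$, and so $\widetilde H(z)=(z-x')G(z)$. Thus
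$$\det(z-\widetilde B)=\Big(\frac{z-x'}{z-x}\Big)^m\det(z-B),$$
and $\widetilde B$ has the required spectrum.

Put $g=(\Phi-I)b$ and $L_0=C_1^{-1}\begin{bmatrix}\frac h2I&g^*\end{bmatrix}$. Then $\widetilde B-B=CL_0+L_0^*C^*=\mathcal E(\Gamma L_0)$. Also
$$(\Phi-I)^2\le(\Phi-\Phi^{-1})^2=h^2(x'-T)^{-1}(x-T)^{-1}.$$
Hence $h^2/4+g^*g\le h^2G(x')=hH(x')$. By (7), $L_0L_0^*\le ht$. $\square$

The second method is a flow. It preserves feasibility, but its path may be long. On the open set where $\lambda_{i-1}(B)<\lambda_i(B)$ and $\lambda_k(B)<\lambda_{k+1}(B)$, let $U$ be an orthonormal basis of the invariant subspace for $\lambda_i,\dots,\lambda_k$. Consider
$$\frac{dB}{dx}=\tfrac12(V\Sigma+\Sigma V)=\mathcal E\big(\tfrac12V^{1/2}\Sigma\big),\qquad\Sigma=U(U^*VU)^{-1}U^*.\tag{8}$$
Since $\Sigma V\Sigma=\Sigma$, we have
$$\|V^{1/2}\Sigma\|=\lambda_1(U^*VU)^{-1/2}.\tag{9}$$

**Lemma 3.3.** *Let $B_0$ be at level $x_0$, with $\lambda_{i-1}(B_0)<x_0<\lambda_{k+1}(B_0)$. The solution of (8) with $B(x_0)=B_0$ exists for $x_0\le x<\lambda_{k+1}(B_0)$ and raises $B_0$ to level $x$. Moreover, as $x$ increases:*

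*(a) $(i,e)$-feasibility is preserved;*

*(b) for any $j$ and any $t,\eta>0$, the inequality $\lambda_j(B(x)+tV)\le x-\eta$ is preserved.*

**Proof:** The vector field is bounded and real-analytic. By Rellich's theorem, the eigenvalues of $B(x)+tV$ have analytic branches. Their derivatives are $w^*\dot Bw$, where $w$ is a corresponding unit eigenvector.

Take $t=0$ first. We have $U^*\dot BU=I$, and $w^*\dot Bw=0$ if $U^*w=0$. So the $m$ chosen eigenvalues move at unit speed and the others stay fixed. This also gives existence on the stated interval.

Now let $t>0$ and $(B+tV)w=yw$. Since $\Sigma B=x\Sigma$, we have $t\Sigma Vw=(y-x)\Sigma w$. Therefore
$$w^*\dot Bw=\frac{y-x}{t}\,w^*\Sigma w.$$
As $\Sigma\ge0$, eigenvalues of $B+tV$ above $x$ do not decrease, and those below $x$ do not increase. This proves (b). It also proves (a), because $\lambda_j(B+tV)\ge x$ for $j\ge i$. $\square$

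The next lemma bounds the length of the flow by a spectral gap.

**Lemma 3.4.** *Let $0<s\le t$, $\eta>0$ and $1\le q\le p$. Suppose that*
$$\lambda_{q-1}(B+tV)\le x-\eta,\qquad\lambda_q(B+(t-s)V)\ge x+\eta.$$
*Then every unit vector $u$ with $Bu=xu$ satisfies $u^*Vu\ge s\eta/(2t^2)$.*

**Proof:** Put $Y=B-x+(t-\frac s2)V$ and $\Pi=\frac s2V+\eta$. The hypotheses say that $\lambda_{q-1}(Y+\Pi)\le0\le\lambda_q(Y-\Pi)$. So $\Pi^{-1/2}Y\Pi^{-1/2}$ has no eigenvalue in $(-1,1)$, and hence $Y\Pi^{-1}Y\ge\Pi\ge\eta$. Now $Yu=(t-\frac s2)Vu$ and $\Pi^{-1}\le\frac2sV^{-1}$, which gives $\eta\le(2t^2/s)\,u^*Vu$. $\square$

### 3.2 Combining jumps and flows

We follow the flow while there is a gap, and make a small jump when the gap closes. The next proof shows that at most $p+1$ jumps are needed, however small they are.

**Proposition 3.5.** *Let $B$ be at level $x_0$ and $(i,e)$-feasible. Let $e,\varepsilon>0$ satisfy $e+2p\varepsilon\le1$, and let $x_0<z\le\min\{\mu_i,\lambda_{k+1}(B)\}$. Then some $\mathcal E(L)$ with $\|L\|\le5p/\varepsilon$ raises $B$ to level $(x_0+z)/2$, and the resulting matrix is $(i,e+2p\varepsilon)$-feasible.*

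**Proof:** Set
$$\Delta=\frac{z-x_0}2,\qquad h=\varepsilon^2\Delta,\qquad s=\frac3\Delta,\qquad t_q=2s(p+1-q).$$
Write $B$ and $x$ for the current matrix and level. For $q=1,\dots,p+1$, perform the following two steps, and stop as soon as $x=x_0+\Delta$.

1. Jump by $\min\{h,\ x_0+\Delta-x\}$, using Lemma 3.2 with $t=1/\Delta$.
2. Follow the flow (8), possibly for zero time, until
$$\lambda_q\big(B+(t_q-s)V\big)\le x+h/3.\tag{10}$$

*The steps are well defined.* Each jump has $\|L\|\le\sqrt{h/\Delta}=\varepsilon$, and there are at most $p+1\le2p$ jumps. By Lemmas 3.1 and 3.3(a), the current matrix is always $(i,e+2p\varepsilon)$-feasible. In particular
$$\lambda_i(B+V/\Delta)\ge\mu_i-\Delta\ge x_0+\Delta,$$
as Lemma 3.2 requires. After the first jump we have $\lambda_{i-1}(B)<x<\lambda_{k+1}(B)$, as Lemma 3.3 requires.

*The final level is reached.* We claim that if the $q$th jump does not end the process, then after it
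$$\lambda_{q-1}(B+t_qV)\le x-h/3.\tag{11}$$
This is vacuous for $q=1$. Suppose it holds for some $q\le p$. By Lemma 3.3(b) it persists during the following flow. If that flow does not end the process, it stops with (10).

By (5), the next jump satisfies $\mathcal E(L)\le sV+h/3$. Therefore
$$\lambda_q\big(B+\mathcal E(L)+t_{q+1}V\big)\le\lambda_q\big(B+(t_q-s)V\big)+h/3\le(x+h)-h/3.$$
A jump that does not end the process has full height $h$, so this is (11) for $q+1$.

For $q=p+1$, inequality (11) would say $\lambda_p(B)<x$, which is impossible. So the process ends at the latest with jump $p+1$.

*The path is short.* During a flow of positive duration, (11) holds and (10) fails until the final instant. Lemma 3.4, with $\eta=h/3$ and $t_q\le2sp$, gives
$$\lambda_1(U^*VU)\ge\frac{h}{24sp^2}=\frac{\varepsilon^2\Delta^2}{72p^2}.$$
The flows last at most $\Delta$ in total. By (8) and (9), they contribute at most $\sqrt{18}\,p/\varepsilon$ to $\|L\|$. The jumps contribute at most $2p\varepsilon\le p/(2\varepsilon)$, since $\varepsilon\le1/2$. The sum is less than $5p/\varepsilon$. $\square$

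We can now prove the upper bound.

**Theorem 3.6.** *Let $A$ be Hermitian of order $p$, let $V>0$ have condition number $\kappa$, and let $\mu_1\le\dots\le\mu_p$. Then the number $\omega$ in (3) satisfies*
$$\omega\le d(A,V,\mu)\le325\,p^4\log_2^2(2\kappa)\,\sqrt\kappa\;\omega.$$
*In particular, these bounds hold for $c_*$ in Problem (P).*

**Proof:** The lower bound is Proposition 2.2. For the upper bound, put $r=\lfloor\log_2(2\kappa)\rfloor$, so that $r\ge1$ and $2^{-r}\le1/\kappa$.

First suppose that
$$\|V\|=1,\qquad\lambda_j(A)\le\mu_j\le\lambda_j(A+V)\quad\text{for all }j.\tag{12}$$
Then $A$ is $(1,\frac12)$-feasible. This is clear for $t\ge1$. For $t<1$, use $A+tV\ge A+V-(1-t)$ and $1-t\le1/(4t)$.

Let $z_1<z_2<\cdots$ be the distinct values among the $\lambda_j(A)$ and the $\mu_j$. There are at most $2p$ of them. Starting with $B_1=A$, we construct matrices $B_l$ such that $\lambda_j(B_l)$ is the point of $[\lambda_j(A),\mu_j]$ nearest to $z_l$. The last one has spectrum $\mu$.

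In passing from $B_l$ to $B_{l+1}$, the eigenvalues that move have indices $i,\dots,k$, where
$$i=\min\{j:\mu_j\ge z_{l+1}\},\qquad k=\max\{j:\lambda_j(A)\le z_l\}.$$
If $i>k$, take $B_{l+1}=B_l$. Otherwise $B_l$ is at level $z_l$, and
$$z_{l+1}\le\min\{\mu_i,\lambda_{k+1}(B_l)\},\qquad z_{l+1}-z_l\le\mu_i-\lambda_i(A)\le1.$$
Apply Proposition 3.5 $r$ times, with $z=z_{l+1}$ and $\varepsilon=1/(8p^2r)$. The level is then $z_{l+1}-\eta$ with $0<\eta\le1/\kappa$. Add $\eta UU^*$ to obtain $B_{l+1}$. This last perturbation has $V$-norm at most $1$. It is positive semidefinite, so it preserves feasibility.

The index $i$ never decreases, and Proposition 3.5 is used at most $2pr$ times. Hence $e$ never exceeds $\frac12+2pr\cdot2p\varepsilon=1$, which justifies every application. The matrices $L$ have total norm at most $2pr\cdot5p/\varepsilon=80p^4r^2$. By (5),
$$d(A,V,\mu)\le160p^4r^2\sqrt\kappa+2p\le162p^4r^2\sqrt\kappa.$$

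In the general case we may assume $\omega>0$, since otherwise $A$ has spectrum $\mu$. By (4), the triple $(A-\omega V,\ 2\omega V,\ \mu)$ satisfies (12) after division by $2\omega\|V\|$. Therefore
$$d(A,V,\mu)\le\omega+2\omega\cdot162p^4r^2\sqrt\kappa\le325p^4r^2\sqrt\kappa\,\omega.\qquad\square$$

**Corollary 3.7.** *For each $p$ there is a constant $C_p$ such that $d(A,V,\mu)\le C_p\sqrt\kappa\,\omega$.*

**Proof:** Let $f_p(\kappa)$ be the supremum of $d/\omega$ over triples of order $p$ with $\omega>0$ and condition number at most $\kappa$. Then $1\le f_p(\kappa)\le\kappa$. By the Tarski–Seidenberg theorem $f_p$ is semialgebraic. Its Puiseux expansion at infinity gives $f_p(\kappa)\sim c\kappa^\alpha$ with $c>0$, and Theorem 3.6 forces $\alpha\le1/2$. $\square$

## 4 Hardness of least-change embedding

We reduce from the following NP-complete problem [9, 13].

**Exact cover.** Given $H\in\{0,1\}^{N\times N}$ with exactly three ones in every row and column, decide whether $H\xi=\mathbf 1$ for some $\xi\in\{0,1\}^N$.

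Call $H$ *solvable* if such a $\xi$ exists. Throughout this section $0<\delta\le10^{-4}$ is rational. All constructed data have entries in $\mathbb Q$ or $\mathbb Q(\mathrm i)$, and are computed in time polynomial in $N$ and the bit length of $\delta$.

### 4.1 The matrix problem

We use the following quadratic residual bound [11]. Suppose the spectra of the diagonal blocks of a Hermitian matrix $\begin{bmatrix}H_1&Y^*\\Y&H_2\end{bmatrix}$ are at distance at least $\eta>0$. Then replacing $Y$ by $0$ changes each ordered eigenvalue by at most $\|Y\|^2/\eta$.

**Proposition 4.1.** *From $H$ one can construct a diagonal matrix $A\ge\delta^{-4}$ with distinct entries, a matrix $V$ with $\lambda_1(V)=\delta^2$ and $1\le\|V\|\le18$, and distinct positive targets $\mu_j$ with $|\mu_j-A_{jj}|\le1$, such that*
$$d(A,V,\mu)\le3\ \text{ if $H$ is solvable},\qquad d(A,V,\mu)>\frac1{50\delta}\ \text{ otherwise}.$$

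**Proof:** Let $c_1,\dots,c_{2N}$ be the standard basis of $\mathbb K^{2N}$, also written $a_1,b_1,\dots,a_N,b_N$. Let $c_{2N+1},\dots,c_p$ be the following *test vectors*:

- $a_j+b_j$ for every $j$, and also $a_j+\mathrm ib_j$ if $\mathbb K=\mathbb C$;
- the four vectors $a_j\pm a_k\pm a_l$ for every row of $H$, where $\{j,k,l\}$ is the support of the row.

Let $C$ have rows $c_r^*$, and put $V=CC^*+\delta^2$. The basis vectors and the two kinds of test vectors contribute at most $1$, $4$ and $12$ to $C^*C$. So $1\le C^*C\le17$. Since $p>2N$, the claims about $V$ follow.

Partition the indices into the pairs $\{2j-1,2j\}$ for $j\le N$ and the singletons $\{r\}$ for $r>2N$. Number these blocks $g=1,2,\dots$ in order, and put $\gamma=\delta^{-4}$. Let $A_0$ be diagonal, with value $g\gamma$ on block $g$. Assign the targets $g\gamma$ and $g\gamma+1$ to a pair, and the target $g\gamma+1$ to a singleton. Obtain $A$ from $A_0$ by adding $\delta^2$ to the second entry of each pair. Then $\|A-A_0\|_V\le1$.

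If $\|E\|\le\gamma/4$, apply the residual bound to block $g$ and its complement. It shows that the eigenvalues of $A_0+E$ with indices in block $g$ differ from those of $g\gamma+E_{gg}$ by at most
$$2\|E\|^2/\gamma.\tag{13}$$

Suppose $H\xi=\mathbf 1$ with $\xi\in\{0,1\}^N$. Put
$$F=\operatorname{diag}(\xi_1,1-\xi_1,\dots,\xi_N,1-\xi_N),\qquad E=CFC^*.$$
Then $0\le E\le V$, and $c^*Fc=1$ for every test vector $c$. So each $g\gamma+E_{gg}$ has exactly its assigned targets as eigenvalues. By (13), the eigenvalues of $A_0+E$ are within $578\delta^4\le\delta^2$ of the targets. Correcting them, with the eigenvectors kept fixed, takes a perturbation of $V$-norm at most $1$. Hence $d(A,V,\mu)\le3$.

Conversely, suppose $d(A,V,\mu)\le1/(50\delta)$, and put $\theta=1/40$. Then some $A_0+E$ has spectrum $\mu$, with $\|E\|_V\le1/(50\delta)+1\le\theta/\delta$. Thus $\|E\|\le18\theta/\delta\le\gamma/4$, and the error (13) is at most $\theta$. Let $F$ be the leading $2N\times2N$ block of $E$.

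For a test vector $c_r$, let $\hat c\in\mathbb K^p$ be $c_r$ padded with zeros, and put $y_\pm=e_r\pm\hat c$. Then $C^*y_-=0$ and $C^*y_+=2c_r$. Hence $y_-^*Vy_-\le4\delta^2$ and $y_+^*Vy_+\le16$, so
$$|E_{rr}-c_r^*Fc_r|=|\operatorname{Re}\,y_-^*Ey_+|\le\frac\theta\delta\cdot2\delta\cdot4=8\theta.$$
Since $|E_{rr}-1|\le\theta$, we obtain
$$|c^*Fc-1|\le9\theta\qquad\text{for every test vector }c.\tag{14}$$

The $j$th pair block $\begin{bmatrix}\alpha_j&\zeta_j\\ \bar\zeta_j&\beta_j\end{bmatrix}$ of $F$ has eigenvalues within $\theta$ of $0$ and $1$. So $|\alpha_j+\beta_j-1|\le2\theta$. By (14), the real and imaginary parts of $\zeta_j$ have modulus at most $11\theta/2$, whence $|\zeta_j|\le8\theta$. It follows that $\alpha_j$ is within $9\theta$ of some $\xi_j\in\{0,1\}$.

Averaging (14) over the four test vectors of a row gives $|\alpha_j+\alpha_k+\alpha_l-1|\le9\theta$. Therefore $|\xi_j+\xi_k+\xi_l-1|\le36\theta<1$, and $H\xi=\mathbf 1$. $\square$

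### 4.2 Quadratic matrix polynomials

We now embed this matrix problem in a polynomial for which updates outside the family (1) give no substantial advantage.

**Theorem 4.2.** *Let $\mathbb K=\mathbb R$ or $\mathbb C$. From $H$ one can construct a number $\tau>0$ and an instance of (P) in which $Q$ is overdamped, all eigenvalues are simple and $\delta^{-2}\le\kappa\le18\delta^{-2}$, with the following properties.*

*(a) If $H$ is solvable, some modal update costs at most $3\tau$.*

*(b) If $H$ is not solvable, then every Hermitian quadratic $\widetilde Q$ with nonsingular leading coefficient that keeps the invariant pair $(X_f,\Lambda_f)$ and has the targets as eigenvalues costs more than $\tau/(150\delta)$.*

**Proof:** *Construction.* Take $A,V,\mu$ from Proposition 4.1, and put $q=p+2$ and $n=p+q$. Let $V_1$ be the tridiagonal matrix of order $q$ with diagonal entries $3$ and off-diagonal entries $1$, so that $1\le V_1\le5$. With $g=\mathbf 1/p\in\mathbb R^p$ and $\beta=(V_1^{-1})_{11}$, set
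$$\widehat V=\begin{bmatrix}V+\beta gg^*&ge_1^*\\ e_1g^*&V_1\end{bmatrix},\qquad\widehat A=A\oplus\operatorname{diag}(-1,\dots,-q).$$
We have $\widehat V=Y^*(V\oplus V_1)Y$, where $Y=\begin{bmatrix}I&0\\V_1^{-1}e_1g^*&I\end{bmatrix}$ and $\|Y^{\pm1}\|\le2$. Hence $\delta^2/4\le\widehat V\le72$, and the leading block of $\widehat V^{-1}$ is $V^{-1}$.

Choose $\tau>0$ so that $\tau\|\widehat A\|<\delta^2/8$ and $g$ is a cyclic vector of $\tau A-V$. The Krylov determinant is a polynomial in $\tau$ of degree $p(p-1)/2$, whose leading coefficient is a nonzero multiple of the Vandermonde determinant of the diagonal of $A$. So it suffices to test $p^2$ values of $\tau$.

Let $Q$ be given by Lemma 2.3 with
$$\Lambda=-I+\tau\widehat A,\qquad\Omega=\Lambda-\widehat V.$$
Since $\Omega<-1-\delta^2/8<\Lambda<0$, the polynomial $Q$ is overdamped. Write $\Lambda=\Lambda_c\oplus\Lambda'$. Take $X_c=[e_1\ \cdots\ e_p]$ and the targets $-1+\tau\mu_j$. The targets exceed $-1$, while all fixed eigenvalues are below $-1$.

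We have $S=I$ and $W=V^{-1}$. Any Hermitian $B$ with the target spectrum and $\|B-\Lambda_c\|_V<1$ comes from an admissible $P$. This includes $B=\Lambda_a$, because $\tau<\delta^2$. So $c_*=\tau\,d(A,V,\mu)$, and (a) follows.

Write $f_l=e_{p+l}$. The leading block of $\Omega$ is $\Omega_0=-I+\tau A-V-\beta gg^*$, and $g$ is cyclic for it. By the tridiagonal structure, the Krylov space of $\Omega$ generated by $f_q$ contains $f_{q-1},\dots,f_1$, then $g$, and then all of $\mathbb K^n$. In particular, all eigenvalues of $Q$ are simple.

*The form of an arbitrary update.* Let $\widetilde Q=\lambda^2\widetilde M+\lambda\widetilde D+\widetilde K$ be as in (b). Then $(I,\Omega)$ is an invariant pair of $\widetilde Q$. By [8, Proposition 2.2(b)], the Hermitian matrix
$$\Xi=-(\widetilde M\Omega+\Omega\widetilde M+\widetilde D)$$
commutes with $\Omega$. Therefore
$$\widetilde Q(\lambda)=(\lambda-\Omega)\big(\widetilde M(\lambda-\Omega)-\Xi\big).\tag{15}$$

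The fixed eigenpairs $(\Lambda'_{ll},f_l)$ now give $\widetilde M\widehat Vf_l=\Xi f_l$. So the trailing $q\times q$ block of $\widehat V\Xi=\Lambda\Xi-\Omega\Xi$ agrees with that of the Hermitian matrix $\widehat V\widetilde M\widehat V$. Since $\Omega\Xi$ is Hermitian, the trailing block of $\Xi$ commutes with $\Lambda'$. It is therefore diagonal.

Put $\alpha=f_q^*\Xi f_q$ and $y=(\Xi-\alpha)f_q$. Then $y$ is supported on the first $p$ coordinates. For $0\le j\le p$, the vector $\Omega^jf_q$ lies in the span of $f_2,\dots,f_q$, and so
$$f_1^*\Omega^jy=f_1^*(\Xi-\alpha)\Omega^jf_q=0.$$
By induction, $\Omega^jy=\Omega_0^jy$ and $g^*\Omega_0^{j-1}y=0$ for $1\le j\le p$. Since $g$ is cyclic for $\Omega_0$, we get $y=0$. Since $f_q$ is cyclic for $\Omega$, we get $\Xi=\alpha I$. Here $\alpha\ne0$, because $\widetilde M\widehat V$ is nonsingular.

Thus (15) reads $\widetilde Q=(\lambda-\Omega)\widetilde M(\lambda-\widetilde\Lambda)$, where $\widetilde\Lambda=\Omega+\alpha\widetilde M^{-1}$ is Hermitian and $\widetilde\Lambda f_l=\Lambda f_l$. Hence $\widetilde\Lambda=B\oplus\Lambda'$, where $B$ has the targets as its eigenvalues, and
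$$\alpha\widetilde M^{-1}=M^{-1}+X_c(B-\Lambda_c)X_c^*.$$

*The cost.* The matrix $\widetilde M^{-1}M$ has the eigenvalues $1/\alpha$ and $(1+\eta)/\alpha$ for some $\eta$ with
$$|\eta|=\|B-\Lambda_c\|_V>\tau/(50\delta).$$
Both eigenvalues lie within the cost $c$ of $1$. If $c\le1/3$, then $|\eta|\le2c|\alpha|\le3c$. If $c>1/3$, then $c>\tau/(150\delta)$ because $\tau<\delta^2$. This proves (b). $\square$

**Corollary 4.3.** *For each fixed $\delta$, it is NP-hard to estimate $c_*$ within $\sqrt\kappa/2000$ on overdamped instances with $\delta^{-2}\le\kappa\le18\delta^{-2}$. Further, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm estimates $c_*$ on all instances within $Cp^a\kappa^{1/2-\varepsilon}$, for any constants $C,a,\varepsilon>0$. Both statements also hold for the least cost over all updates of the kind described in Theorem 4.2(b).*

**Proof:** The two bounds in Theorem 4.2 have ratio
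$$\frac1{450\delta}\ge\frac{\sqrt\kappa}{450\sqrt{18}}>\frac{\sqrt\kappa}{2000}.$$
For the second statement take $\delta=10^{-4}2^{-N}$. Since $p\le8N$, we have $Cp^a\kappa^{-\varepsilon}<1/2000$ for all large $N$. $\square$

**Remark 4.4.** (Counting all three coefficients) In Theorem 4.2, modal updates satisfy $\triangle Q=(\lambda-\Omega)\triangle M(\lambda-\Omega)$, by Lemma 2.3. Also $\|\widehat V^{1/2}\Omega\widehat V^{-1/2}\|\le74$. So, in coordinates where $M=I$, they satisfy $\|\triangle D\|\le148\|\triangle M\|$ and $\|\triangle K\|\le74^2\|\triangle M\|$.

In these coordinates, any update of cost $c$ has $\|\triangle M\|\ge c/(1+c)$, and $\|\triangle M\|\le c/(1-c)$ if $c<1$. Hence Corollary 4.3 also holds for the objective $\|\triangle M\|+\|\triangle D\|+\|\triangle K\|$ in these coordinates, with another absolute constant in place of $2000$.

The algorithm in [8, Section 4] seeks $\triangle M\ge0$ and $\triangle K\ge0$ among certain block diagonal matrices $P$. The next corollary shows that extending this search to all admissible $P$ is intractable.

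**Corollary 4.5.** *For real symmetric $Q$ with $M,K>0$, it is NP-hard to decide whether some modal update has $\triangle M\ge0$ and $\triangle K\ge0$.*

**Proof:** Take the real instance of Proposition 4.1. Choose a rational $t\in[4,5]$ such that $A+tV$ and $A-tV$ have disjoint spectra. The resultant of their characteristic polynomials has degree $p^2$ in $t$, with leading coefficient $\pm\prod_{j,k}(\lambda_j(V)+\lambda_k(V))\neq0$. So $p^2+1$ trials suffice.

Apply Lemma 2.3 with $\Lambda=A+tV-\sigma$ and $\Omega=A-tV-\sigma$, where $\sigma$ is large enough that $\Lambda<0$. Take $(X_c,\Lambda_c)=(I,\Lambda)$ and the targets $\mu_j-\sigma$. By (1) and (2),
$$M+\triangle M=(B-\Omega)^{-1},\qquad\triangle K=\Omega\,\triangle M\,\Omega.$$
So both increments are positive semidefinite exactly when $\Omega<B\le\Lambda$. Such a $B$ exists if $d(A,V,\mu)\le3$, and does not exist if $d(A,V,\mu)>5$. $\square$

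The lower bound also extends to real gyroscopic systems, where $M,K>0$ and $D^T=-D$. For them, [8, Theorem 3.8] has $S=W\Lambda_c-\Lambda_c^TW+X_c^TDX_c$ and requires $SB$ to be symmetric. The formulas for $R$, $Z$ and $\triangle M$ are unchanged, so (2) still holds.

**Corollary 4.6.** *For real gyroscopic systems, the least cost over the updates of [8, Theorem 3.8] is NP-hard to estimate within any constant factor.*

**Proof:** Take the complex instance of Proposition 4.1, and $\tau>0$ with $2\tau\|A\|<\delta^2$. Put $\Lambda=\tau A$ and $\Omega=\Lambda-V$, so that $-\Omega>\delta^2/2>\Lambda>0$. The polynomial $(\lambda-\mathrm i\Omega)V^{-1}(\lambda-\mathrm i\Lambda)$ has $M>0$, $D^*=-D$ and $K=(\Lambda^{-1}-\Omega^{-1})^{-1}>0$.

Replace each coefficient $Y$ by its real representation $Y_{\mathbb R}$ of order $2p$, and put $J=(\mathrm iI)_{\mathbb R}$. The result is a real gyroscopic system. Take $(X_c,\Lambda_c)=(I,\tau JA_{\mathbb R})$ and the targets $\pm\mathrm i\tau\mu_j$. Then $S=J$. The admissible matrices have the form $B=\tau J(A_{\mathbb R}+E)$ with $E$ real symmetric, and by (2) the cost is $\tau\|E\|_{V_{\mathbb R}}$.

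If $H$ is solvable, the real representation of an optimal complex solution costs at most $3\tau$.

Conversely, suppose $\|E\|_{V_{\mathbb R}}\le1/(60\delta)$. A unitary similarity takes $J$ to $\mathrm i(I\oplus-I)$, $V_{\mathbb R}$ to $V\oplus\overline V$, and $A_{\mathbb R}+E$ to
$$T=\begin{bmatrix}A+E_1&E_2\\E_2^*&A+\overline{E_1}\end{bmatrix},\qquad\|E_1\|_V\le\frac1{60\delta},\quad\|E_1\|,\|E_2\|\le\frac{3}{10\delta}.$$
The $\mu_j$ are the positive eigenvalues of the pencil $T-z(I\oplus-I)$. The matrix $T$ lies between the two matrices
$$(A+E_1\pm\delta^2)\oplus\big(A+\overline{E_1}\pm\delta^{-2}\|E_2\|^2\big),$$
which are positive definite because $A\ge\delta^{-4}$. By the Courant–Fischer theorem, the positive eigenvalues of the pencil are monotone in $T>0$. Hence $|\mu_j-\lambda_j(A+E_1)|\le\delta^2$, and
$$d(A,V,\mu)\le\frac1{60\delta}+1\le\frac1{50\delta}.$$
So $H$ is solvable. The resulting gap $1/(180\delta)$ can be made arbitrarily large. $\square$

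## 5 Examples

In both examples $n=p=2$ and
$$V=\frac12\begin{bmatrix}1+\kappa^{-1}&1-\kappa^{-1}\\1-\kappa^{-1}&1+\kappa^{-1}\end{bmatrix},\qquad A=\operatorname{diag}(a_1,a_2),$$
where $a_1<a_2<0$ and $a_2-a_1<\kappa^{-1}$. The eigenvalues of $V$ are $\kappa^{-1}$ and $1$. By Lemma 2.3, $Q(\lambda)=(\lambda-A+V)V^{-1}(\lambda-A)$ is overdamped. We take $(X_c,\Lambda_c)=(I,A)$.

**Example 5.1.** Let the targets be the eigenvalues of $A+\tau V$, with $\tau>0$. Then $c_*=\omega=\tau$.

The choice $P=I$, with either matching of targets to eigenvalues, gives a diagonal $E=B-A$ of trace $\tau(1+\kappa^{-1})$. For $y=(1,-1)^T/\sqrt2$,
$$\|E\|_V\ge\frac{y^*Ey}{y^*Vy}=\frac{\kappa+1}2\,\tau.$$
For instance, let $\kappa=10^4$ and $\tau=10^{-4}$. A relative mass change of $0.01\%$ embeds the targets, while $P=I$ costs more than $50\%$.

**Example 5.2.** Let the targets be $a_1-\tau$ and $a_2+\tau$. The diagonal entries of $V$ are at least $1/2$, so (4) holds with $t=2\tau$. Thus $\omega\le2\tau$.

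For any Hermitian $B$ with this spectrum, $E=B-A$ has trace zero and $\|E\|\ge\tau$. Therefore
$$\|E\|_V^2\ge\frac{|\det E|}{\det V}=\kappa\|E\|^2\ge\kappa\tau^2.$$
Hence $d(A,V,\mu)\ge\frac12\sqrt\kappa\,\omega$. So the power of $\kappa$ in Theorem 3.6 and Corollary 3.7 is optimal, with no complexity assumption.

**Conclusion.** For Hermitian quadratics with $M>0$, eigenvalues of one definite type and real targets, optimizing the parameter $P$ of [8] can reduce the relative change of mass by a factor of order $\kappa$. The optimal value can be estimated in polynomial time within $\sqrt\kappa$ times a polynomial in $p$ and $\log\kappa$, and no smaller power of $\kappa$ is possible unless $\mathsf P=\mathsf{NP}$. We have not determined the best dependence on $p$, nor proved a matching upper bound for nonreal eigenvalues or real gyroscopic systems.
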